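# Learning in Potential Games: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, direct proof of Ermoliev and Flåm's theorem that payoff-improving conditional gradient play, with vanishing but non-summable stepsizes, clusters to stationary points. Strategy sets are compact convex, marginal payoffs are continuous, and the potential is bounded and has the sandwich property. The players' stepsizes must also keep pace with one another. This condition is used in the original proof but omitted from the statement. We show that whenever it fails, the conclusion fails in some game.

**Key words:** Potential games, conditional gradient, divergent stepsizes, stationary points, fictitious play.

## 1 Introduction

Suppose the players of a potential game take turns making small, profitable steps in directions that look best to first order. The potential then rises and levels off. But *must play also approach the profiles where nobody has a direction of ascent left?*

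Ermoliev and Flåm address this question in Theorem 8 of [3], which we take as the main result of that report. It is the one that allows the freest schedule of play, and it yields convergence of fictitious play. Its proof has three parts: a second-order estimate of each payoff gain, a bound on how fast the best directional derivative can vary, and a lemma on numerical sequences, proved by two contradictions.

Much the same plan underlies the fictitious play theorem of Monderer and Shapley [7] and its later extensions; see [2, Lemma 2.7], and [1] for gradient methods. Other treatments appeal to general convergence theory and impose a condition on the critical values of the potential [6], [10].

The proof below needs no second-order estimate, no regularity of the best directional derivative, and no lemma or contradiction. Its idea is this. If a player has less than $h^2$ left to gain, then among his next moves, of total stepsize $h$, one must earn less than $h$ per unit of stepsize. Applying the mean value theorem to that single move gives stationarity in the limit. Lipschitz continuity and square-summable stepsizes, both assumed in [3], become superfluous.

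The square-root choice of $h$ is borrowed from Farkas and Wegner's direct proof of Barbălat's lemma [5, Lemma 2]. Measuring time by sums of stepsizes is standard, and is done in [2] and [3]. No result from these works is assumed.

One correction is unavoidable: *as printed, Theorem 8 of [3] is false.* It lets the players use unrelated stepsizes, whereas its proof needs them to keep pace with one another. We prove the theorem for all stepsize schedules that have this property, and refute it for every schedule that lacks it. Thus we cover exactly the schedules for which the printed claim is true. A weak synchronization hypothesis also appears in work on asynchronous fictitious play [9]. Our comments concern the report [3]; we have not examined the later article [4].

Section 2 describes the game and the mode of play. Section 3 contains the whole convergence proof. Section 4 serves only to show that the correction is necessary, and Section 5 closes with brief remarks.

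## 2 The Stage Game and the Mode of Play

Each member $i$ of a finite set $I$ of players has a nonempty compact convex strategy set $X_i$ in a Euclidean space. His payoff $\pi_i(x)=\pi_i(x_i,x_{-i})$ is defined on $X:=\prod_{i\in I}X_i$ and is differentiable in $x_i$. The *marginal payoff* $\nabla_i\pi_i$ is continuous on $X$. A profile $x$ is *stationary for player* $i$ if

$$\langle \nabla_i\pi_i(x),\,y-x_i\rangle\le 0\quad\text{for all } y\in X_i,$$

and *stationary* if this holds for every player. When payoffs are concave in own strategy, stationary profiles are Nash equilibria.

A potential $P:X\to\mathbb R$ has the *sandwich property* [3] if there are numbers $w_i>0$ such that, for all $i\in I$, $x\in X$ and $y\in X_i$,

$$\pi_i(y,x_{-i})\ge\pi_i(x)\ \Longrightarrow\ w_i\{P(y,x_{-i})-P(x)\}\ge\pi_i(y,x_{-i})-\pi_i(x).\tag{1}$$

Stage $t=0,1,\dots$ begins at a profile $x^t$. The players then move once each, in an order that may change from stage to stage. Let $x^{i,t}$ be the profile just before $i$ moves; its $i$-th component is $x_i^t$. We assume the following.

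- Player $i$ takes a step of size $\rho_{it}\ge0$ towards a *target* $\tilde x_i^t\in X_i$:
$$x_i^{t+1}=x_i^t+\rho_{it}(\tilde x_i^t-x_i^t)\in X_i.\tag{2}$$

- The target is best to first order, up to a tolerance $\varepsilon_{it}\ge0$:
$$\langle\nabla_i\pi_i(x^{i,t}),\,y-\tilde x_i^t\rangle\le\varepsilon_{it}\quad\text{for all }y\in X_i.\tag{3}$$

- The move is *payoff-improving*, that is, its gain is nonnegative:
$$g_{it}:=\pi_i(x_i^{t+1},x_{-i}^{i,t})-\pi_i(x^{i,t})\ge0.\tag{4}$$

- Stepsizes and tolerances satisfy
$$\rho_{it}\to0,\qquad\sum_t\rho_{it}=+\infty,\qquad\varepsilon_{it}\to0.\tag{5}$$

The setting of [3, Theorem 8] is the special case where $\nabla_i\pi_i$ is Lipschitz, $\varepsilon_{it}=\rho_{it}$, and $\sum_t\rho_{it}^2<+\infty$.

A *window* $W$ is a nonempty finite set of consecutive stages. Write $\rho_i(W):=\sum_{\tau\in W}\rho_{i\tau}$.

**Definition 1** *(Keeping pace) Player $i$ keeps pace if, for every sequence of windows $W_k$ with $\min W_k\to\infty$,*

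$$\rho_i(W_k)\to0\ \Longrightarrow\ \rho_j(W_k)\to0\ \text{ for all }j\in I.\tag{6}$$

This is a condition on the stepsizes alone. All players keep pace if they share a stepsize sequence, or if $\rho_{jt}\le C\rho_{it}$ for some constant $C$ and all $i,j,t$.

Pauses are allowed too. Suppose each player uses stepsize $1/(t+1)$ when active and $0$ otherwise, and is active at least once in any $p$ consecutive stages. Then $\rho_j(W)\le p\,\rho_i(W)+p/(1+\min W)$, so (6) holds.

## 3 Playing at a Common Pace

**Theorem 1** *(Convergence with vanishing, divergent stepsizes) Suppose the game of Section 2 has a bounded potential with the sandwich property (1), and that play, in any order, obeys (2)–(5). Then every cluster point of $\{x^t\}$ is stationary for each player who keeps pace. In particular, if all players keep pace, play clusters to stationary points.*

**Proof.** Fix a player $i$ who keeps pace, a strategy $y\in X_i$, and a cluster point $x=\lim_{t\in T}x^t$. By (1) and (4), no move lowers $P$, and $g_{it}\le w_i\{P(x^{t+1})-P(x^t)\}$. Since $P$ is bounded, the remaining gain $R_t:=\sum_{\tau\ge t}g_{i\tau}$ is finite and tends to $0$.

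Let $W_t$ be the shortest window starting at $t$ for which $h_t:=\rho_i(W_t)>\sqrt{R_t}$. By (5) it exists, and $h_t\le\sqrt{R_t}+\sup_{\tau\ge t}\rho_{i\tau}\to0$. Because

$$\sum_{\tau\in W_t}g_{i\tau}\le R_t<h_t^2=\sum_{\tau\in W_t}h_t\,\rho_{i\tau},$$

some stage $s=s(t)\in W_t$ has $0\le g_{is}<h_t\,\rho_{is}$.

By the mean value theorem, $g_{is}/\rho_{is}=\langle\nabla_i\pi_i(\xi^s),\tilde x_i^s-x_i^s\rangle$ for some profile $\xi^s$ on the segment traversed by $i$'s move at stage $s$. Adding (3) gives

$$\langle\nabla_i\pi_i(x^{i,s}),\,y-\tilde x_i^s\rangle+\langle\nabla_i\pi_i(\xi^s),\,\tilde x_i^s-x_i^s\rangle<\varepsilon_{is}+h_t.\tag{7}$$

By (2), both $x^{i,s}$ and $\xi^s$ lie within $(\operatorname{diam}X)\sum_j\rho_j(W_t)$ of $x^t$, and this distance tends to $0$ by (6). So along $T$ we have $x_i^s\to x_i$, and both gradients in (7) tend to $\nabla_i\pi_i(x)$. The bounded vector $\tilde x_i^s$ therefore cancels in the limit, leaving $\langle\nabla_i\pi_i(x),y-x_i\rangle\le0$. $\square$

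The same inequality shows what survives when stepsizes are unrelated.

**Corollary 1** *(Arbitrary pace) Assume a bounded potential and (1)–(5), but not (6). Then for each player some cluster point of play is stationary for him. In particular, if play converges, its limit is stationary.*

**Proof.** Inequality (7) was derived without (6). Let $x$ be a cluster point of $\{x^{s(t)}\}$, and hence of play. Both $x^{i,s}$ and $\xi^s$ lie within $(\operatorname{diam}X)\sum_j\rho_{js}\to0$ of $x^s$. Pass to the limit in (7) as before, along a subsequence with $x^{s(t)}\to x$. $\square$

We also recover Corollary 3 of [3].

**Corollary 2** *(Fictitious play) Suppose the mixed extension of a finite game has a bounded potential satisfying (1). Then sequential fictitious play, in any order, has only Nash equilibria as cluster points.*

**Proof.** Here $\rho_{it}=1/(t+1)$, and $\tilde x_i^t$ is a best reply to $x_{-i}^{i,t}$. Payoffs are linear in own strategy. Hence (3) holds with $\varepsilon_{it}=0$, (4) holds, and stationary points are equilibria. Conditions (5) and (6) are clear. $\square$

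**Remark.** The proof also covers *simultaneous* fictitious play in a finite game with an exact potential, as in [7]. There $x^{i,t}=x^t$, and multilinearity gives $P(x^{t+1})-P(x^t)=\sum_ig_{it}+O(t^{-2})$. So the gains are again summable, and the rest of the argument is unchanged.

## 4 Playing at Unrelated Paces

The proof in [3] ends by deducing its condition (33) from its estimate (35). The former controls only the stepsizes of player $i$, while the latter involves those of all players. Condition (6) is what links the two. We now show that no weaker condition on the stepsizes will do.

**Theorem 2** *(Necessity of keeping pace) Let the stepsizes satisfy (5), and suppose some player $i$ does not keep pace. Then there is a game with Lipschitz marginal payoffs and a linear potential satisfying (1), and a play obeying (2)–(4) with these stepsizes and zero tolerances, that has a non-stationary cluster point.*

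**Proof.** Take windows violating (6) and pass to a subsequence. We obtain a player $j\ne i$, a number $r\in\,]0,1]$, and disjoint windows $W_k$ such that

$$\sum_k\rho_i(W_k)\le\tfrac12,\qquad\rho_j(W_k)\ge3r,\qquad\rho_{jt}\le r\ \text{ for }t\in W_k.$$

Let $X_i=[0,1]$ and $X_j=[-1,2]$, and give every other player a single strategy. We specify the play first and the payoffs afterwards.

Player $i$ starts at $0$. His target is $1$ during the windows, and his current position at all other stages. Thus $\{x_i^t\}$ is non-decreasing and stays in $[0,\frac12]$. Its closure $Z$ is countable.

Player $j$ has $x_j^t=0$ outside the windows, and

$$x_j^t=\min\Big\{1,\ \sum_{\tau\in W_k,\,\tau<t}\rho_{j\tau},\ \sum_{\tau\in W_k,\,\tau\ge t}\rho_{j\tau}\Big\}\quad\text{for }t\in W_k.$$

Then $x_j^t\in[0,1]$ and $|x_j^{t+1}-x_j^t|\le\rho_{jt}$, so targets in $X_j$ realize this path. When the first sum first reaches $r$, it is below $2r$, and so the second exceeds $r$. Hence $x_j^t\ge r$ at some stage of every window.

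Now put

$$\pi_i(x):=\int_0^{x_i}\operatorname{dist}(u,Z)\,du+x_i\max\{x_j,0\},\qquad P(x):=x_i,$$

and let all other payoffs be zero. The marginal payoff $\nabla_i\pi_i(x)=\operatorname{dist}(x_i,Z)+\max\{x_j,0\}$ is Lipschitz, with values in $[0,3]$. As $Z$ is closed and countable, $\pi_i$ is strictly increasing in $x_i$. So (1) holds with all weights equal to $3$, and every move satisfies (4).

Condition (3) holds with zero tolerance. Indeed, the target $1$ is always optimal for player $i$, he sees marginal payoff $0$ outside the windows, and everyone else is indifferent.

Finally, some cluster point $x$ has $x_i\le\frac12$ and $x_j\ge r$. There $\nabla_i\pi_i(x)(1-x_i)\ge r/2>0$. $\square$

One might hope to save the printed statement by requiring strict gains and an exact potential, or by asking for just one stationary cluster point. The following adaptation of Powell's cycle for coordinate search [8] rules this out.

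**Example 1** *(No stationary cluster point)* Three players choose from $[-2,2]$ and share the payoff

$$P(x)=x_1x_2+x_2x_3+x_3x_1.$$

This is the mixed extension of a finite game with pure strategies $\pm2$. Put $a_k:=(-1)^k(1+2^{-k})$ and start at $(a_1,a_2,a_3)$.

Phase $k=1,2,\dots$ lasts $2^k$ stages and is led by the player congruent to $k$ modulo $3$. The leader moves first at each stage. He targets $2(-1)^{k+1}$, with the constant stepsize $\lambda_k\in\,]0,1[$ that brings him to $a_{k+3}$ at the end of the phase. The other two target best replies with stepsize $4^{-k}/256$, so each drifts by at most $2^{-k}/64$ during the phase.

Consider phase $k$ and write $\delta=2^{-k}$. As $P(-x)=P(x)$, we may suppose $k$ even. Let $u,v,z$ be the strategies of the leaders of phases $k,k+1,k+2$. Nobody drifts for more than two phases in a row, and $(4\delta+2\delta)/64<\delta/10$. So $u$ starts at some $u_0$ within $\delta/10$ of $1+\delta$, and throughout the phase

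$$|v+1+\delta/2|\le\delta/10,\qquad|z-1-\delta/4|\le\delta/10.$$

Since $u$ descends to $-1-\delta/8$,

$$(1-\lambda_k)^{1/\delta}=\frac{1-\delta/8}{u_0+2}\in\Big[\frac15,\frac13\Big],\qquad\text{whence}\qquad\frac{2\delta}{3}\le\lambda_k\le2\delta.$$

The leader's marginal payoff is $v+z\le-\delta/4+\delta/5<0$, so his target is a best reply. His first step lowers $u$ by at least $2\delta$, to a value below $1$. Whenever the others move, their marginal payoffs are therefore $u+z\ge\delta/8-\delta/10>0$ and $u+v<0$. All strategies stay inside $]-2,2[$, so every move strictly raises the mover's payoff.

In phase $k$ the leader's stepsizes sum to at least $2/3$, and each player's squared stepsizes sum to at most $4\cdot2^{-k}$. Thus all hypotheses of [3, Theorem 8] hold.

Yet every cluster point has $\max_i|x_i|=1$, and so is a nonzero interior point of $X$. Stationarity there would require $x_1+x_2=x_2+x_3=x_3+x_1=0$, which forces $x=0$. Hence no cluster point is stationary. $\square$

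## 5 Concluding Remarks

Theorems 1 and 2 together say that stepsizes satisfying (5) guarantee stationary cluster points, in all games and plays of the kind considered, if and only if every player keeps pace.

The potential entered the convergence proof only once, to make the gains summable. It therefore need not be continuous, and any other reason for summability would serve equally well. We claim neither a rate of convergence nor convergence of play to a single profile.
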